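\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{algorithm}{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\Hilbert}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ff}{\mathbf{f}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Hd}{H_{\mathrm{d}}}
\newcommand{\Hr}{H_{\mathrm{r}}}
\newcommand{\Wd}{W_{\mathrm{d}}}
\newcommand{\Wr}{W_{\mathrm{r}}}
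\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Avg}{Avg}
\DeclareMathOperator*{\argmin}{argmin}

\title{Gap-Dependent Complexity of Finite-Max Minimisation\\ via Graded Support Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, how many subfunction evaluations are needed to minimise a maximum of $N$ smooth convex subfunctions, in terms of how far each one is from being active at a minimiser. Suppose the $i$th subfunction has an $L_i$-Lipschitz gradient and lies $\gamma_i$ below the maximum at a minimiser. Put $\kappa_i=L_iD^2/(\eps+\gamma_i)$, where $D$ is the diameter of the domain and $\eps$ is the target accuracy. We show that the dimension-free complexity is $N+\sum_i\kappa_i^{1/2}$ for deterministic methods, and $N+\sum_i\kappa_i^{1/3}+(\sum_i\kappa_i)^{1/2}$ for randomised methods. The upper bounds are attained by methods which know nothing about the gaps $\gamma_i$, and they require no nondegeneracy, uniqueness or error bound. The lower bounds hold for every gap profile, even for methods which are told all the gaps. Thus advance knowledge of the active subfunctions is worth at most logarithmic factors.
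\end{abstract}

\section{Introduction}

Fix a finite dimensional real Hilbert space $\Hilbert$ and a nonempty compact convex set $X\subset\Hilbert$ of diameter at most $D>0$. The subject of this paper is the finite-max problem
\begin{equation}\label{eq:minmax}
 f^*:=\min_{x\in X}f(x),\qquad f(x):=\max_{i\in I}f_i(x),
\end{equation}
in which $I=\{1,\dots,N\}$ and each \emph{subfunction} $f_i$ is convex with an $L_i$-Lipschitz gradient. A \emph{query} returns the value and gradient of one subfunction at one point. We count the queries needed to find an \emph{$\eps$-minimiser}, that is, a point $x\in X$ with $f(x)\leq f^*+\eps$. The \emph{gaps} and the \emph{active support} at a minimiser $x^*$ are
\[
 \gamma_i:=f^*-f_i(x^*),\qquad I(x^*):=\{i\in I\colon\gamma_i=0\}.
\]
Often only a few subfunctions are active. We ask how much the others must cost.

\paragraph{Approaches to solving \eqref{eq:minmax}.}
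For this paragraph, let $L_i=L$ for all $i$ and write $\kappa=LD^2/\eps\geq1$. Nesterov's method for minimax problems~\cite[Section~2.3]{nesterov} uses $O(N\sqrt\kappa)$ queries. The methods of Zhang and Lan~\cite{zhanglan} and of Zoll and Grimmer~\cite{zoll} replace $L$ by a combination of the $L_i$ weighted approximately by the optimal multipliers, but they still query every subfunction in every iteration. For randomised methods, Carmon, Jambulapati, Jin and Sidford~\cite{ball} gave the worst-case lower bound $\Omega(N\kappa^{1/3}+\sqrt{N\kappa})$. They later obtained the upper bound $N\kappa^{1/3}+(GD/\eps)^2$, up to logarithms, for $G$-Lipschitz subfunctions~\cite{ballgame}. In all of these bounds, $N$ multiplies a power of $1/\eps$, however few subfunctions are active. Gladin, Popova and Babinskii~\cite{gladin} save queries by subsampling in the opposite regime, where many subfunctions are nearly active.

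\paragraph{Exploiting inactive subfunctions.}
The usual remedy is to identify $I(x^*)$ and discard the other subfunctions. Building on the theory of active constraint identification~\cite{facchinei,oberlin}, Ras, Tam and Uteda~\cite{rtu} showed that sets of the form $\{i\colon f(x)-f_i(x)\leq\sigma\}$, with suitable thresholds $\sigma$, eventually equal $I(x^*)$. Their hypotheses are either nondegeneracy and a unique multiplier, or a unique minimiser and an identification function. They proposed a \emph{support correction} heuristic which repeatedly restricts the problem to such a set, and compared it numerically with a solver that is given $I(x^*)$ at the outset. As they point out, one does not know when identification has occurred, and a single wrongly discarded subfunction can change the solution. Their comparison is the origin of the question studied here.

Active-set strategies have also been combined with exponential smoothing~\cite{pee}. For primal-dual methods, D\'iaz, Izquierdo Lehmann, Lu and Yang~\cite{diaz} recently bounded the identification time without strict complementarity, under an error bound. We know of no earlier result which determines the query complexity of \eqref{eq:minmax} as a function of the gaps.

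\paragraph{Our Contributions.}
Put $\kappa_i=L_iD^2/(\eps+\gamma_i)$. We prove that, for every gap profile and up to logarithmic factors, the dimension-free complexity of \eqref{eq:minmax} is
\begin{equation}\label{eq:main}
 N+\sum_{i\in I}\kappa_i^{1/2}\quad\text{(deterministic)},\qquad
 N+\sum_{i\in I}\kappa_i^{1/3}+\Bigl(\sum_{i\in I}\kappa_i\Bigr)^{1/2}\quad\text{(randomised)}.
\end{equation}
The first expression charges each subfunction what it would cost to minimise that subfunction alone to accuracy $\eps+\gamma_i$. Our methods are given only $X$, $D$, $\eps$ and the constants $L_i$, whereas our lower bounds allow a method to know $f^*$ and every gap. The form of \eqref{eq:main} is reminiscent of gap-dependent bounds for best-arm identification~\cite{evendar}.

Two consequences address the comparison made in~\cite{rtu}. When the $L_i$ are equal, our deterministic method matches the optimal deterministic cost with $I(x^*)$ known, up to an absolute constant factor and an additive term which is independent of $\eps$. Moreover, on every fixed instance, only the \emph{strongly} active subfunctions contribute to the leading term as $\eps\to0$, whether or not the problem is degenerate.

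The main idea is to make support correction \emph{graded}. No subfunction is ever discarded. Its current slack sets the rate at which it is queried, and the method spends part of its effort moving to points whose slacks make the next step cheap. This works because the cost of a step is a convex function of the slacks. The steps themselves draw on level methods~\cite{lnn,lan}, on accelerated variance reduction~\cite{katyusha,mig}, and on the use of linearisations to compute softmax weights inside a small ball~\cite{ballgame}. Querying different components at different rates is familiar for sums and bilinear couplings~\cite{sliding,ivanova,jaillet}. The lower bounds adapt the chain constructions of~\cite{ws,ball}.

Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:correction} reduces \eqref{eq:minmax} to a sequence of averaging steps, which are constructed in Section~\ref{sec:avg}. The main results, Theorems~\ref{thm:upper} and~\ref{thm:lower}, are proved in Section~\ref{sec:complexity}.

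\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation \& Definitions.}
We write $e=(1,\dots,1)\in\R^N$, $\ff(x)=(f_1(x),\dots,f_N(x))$, $\gamma=(\gamma_1,\dots,\gamma_N)$ and $\overline L=\max_iL_i$. Inequalities between vectors are componentwise, $\Delta^N$ is the unit simplex, and $P_X$ is the projector onto $X$. The linearisation of $f_i$ at $z$ is
\[
 \ell_i(x;z):=f_i(z)+\langle\nabla f_i(z),x-z\rangle .
\]
All constants hidden by $O(\cdot)$ and $\Omega(\cdot)$ are absolute. The following is our only hypothesis on the subfunctions.

\begin{assumption}\label{ass}
Each $f_i\colon\Hilbert\to\R$ is convex and differentiable, and $\nabla f_i$ is $L_i$-Lipschitz, with $L_i>0$, on $X_D:=\{x\colon\dist(x,X)\leq D\}$.
\end{assumption}

Such constants exist whenever the gradients are locally Lipschitz. The unconstrained setting of~\cite{rtu} is therefore covered by taking $X$ to be a ball which contains a minimiser. We recall a standard estimate.

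\begin{lemma}\label{lem:smooth}
For all $x,z\in X$, we have $f_i(x)-\ell_i(x;z)\geq\frac{1}{2L_i}\|\nabla f_i(x)-\nabla f_i(z)\|^2$.
\end{lemma}
\begin{proof}
The function $\varphi=f_i-\ell_i(\cdot\,;z)$ is nonnegative, and $x'=x-\nabla\varphi(x)/L_i$ lies in $X_D$. The descent lemma on $X_D$ gives $0\leq\varphi(x')\leq\varphi(x)-\|\nabla\varphi(x)\|^2/(2L_i)$.
\end{proof}

\paragraph{Oracle Model.}
A method chooses pairs $(i,x)\in I\times X$ adaptively, receives $(f_i(x),\nabla f_i(x))$, and finally outputs a point of $X$. Only queries are counted. In particular, convex problems whose data are already known to the method are solved exactly, as in~\cite{nesterov,lan}.

\paragraph{Cost Functions.}
For $s\in\R^N_{++}$, define
\[
 \Hd(s):=N+\sum_{i\in I}\Bigl(\frac{L_iD^2}{s_i}\Bigr)^{1/2},\qquad
 \Hr(s):=N+\sum_{i\in I}\Bigl(\frac{L_iD^2}{s_i}\Bigr)^{1/3}+\Bigl(\sum_{i\in I}\frac{L_iD^2}{s_i}\Bigr)^{1/2}.
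\]
The quantities in \eqref{eq:main} are $\Hd(\eps e+\gamma)$ and $\Hr(\eps e+\gamma)$. For $H\in\{\Hd,\Hr\}$ and $\delta>0$, the least cost available below the level $f^*+\delta$ is
\[
 H^*(\delta):=\inf\bigl\{H\bigl((f^*+\delta)e-\ff(u)\bigr)\colon u\in X,\ f(u)<f^*+\delta\bigr\}.
\]

\begin{lemma}\label{lem:H}
Let $H\in\{\Hd,\Hr\}$ and $t\in(0,1]$.
\begin{enumerate}[(a)]
\item $H$ is convex, continuous and nonincreasing, it tends to $+\infty$ as $\min_is_i\to0$, and $H(ts)\leq t^{-1/2}H(s)$.
\item $H^*$ is nonincreasing, and $H^*(t\delta)\leq t^{-1/2}H^*(\delta)$.
\item $N\leq H^*(\delta)\leq H(\delta e+\gamma)$ for the gap vector $\gamma$ of every minimiser.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The last term of $\Hr$ is the Euclidean norm of a vector of nonnegative convex functions, and so is convex. The other claims are immediate. (b) Monotonicity follows from (a). If $x^*$ is a minimiser and $u'=tu+(1-t)x^*$, then convexity gives
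\[
 (f^*+t\delta)e-\ff(u')\geq t\bigl((f^*+\delta)e-\ff(u)\bigr),
\]
and we apply (a). (c) Use $H\geq N$ and take $u=x^*$.
\end{proof}

\section{Graded Support Correction}\label{sec:correction}

In this section, we reduce \eqref{eq:minmax} to the following operation. It moves the vector of subfunction values halfway towards a target set, with a separate tolerance for each subfunction.

\begin{definition}\label{def:avg}
An \emph{averaging step} $\Avg(x,\tau,\Theta)$ takes a point $x\in X$, tolerances $\tau\in\R^N_{++}$ and a compact convex set $\Theta\subset\R^N$. It either \emph{fails}, or returns $x^+\in X$ such that
\begin{equation}\label{eq:avg}
 \ff(x^+)\leq\tfrac12\bigl(\ff(x)+\theta\bigr)+\tau\quad\text{for some }\theta\in\Theta.
\end{equation}
We call $\Theta$ \emph{attainable} if $\ff(u)\leq\theta^*$ for some $u\in X$ and $\theta^*\in\Theta$. A failure is \emph{erroneous} if $\Theta$ is attainable.
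\end{definition}

Section~\ref{sec:avg} shows that an averaging step costs about $H(\tau)$ queries. The method below maintains bounds $a\leq f^*<b$, and takes the tolerances proportional to the \emph{slack} vector
\[
 \sigma:=be-\ff(x).
\]
Here $\sigma$ always refers to the current values of $b$ and $x$. Each round first shrinks the interval $[a,b]$, and then lowers the cost $H(\sigma)$ until it is within a constant factor of the best possible.

\begin{algorithm}[Graded Support Correction]\label{alg:outer}
The input is $\eps>0$, a cost function $H\in\{\Hd,\Hr\}$ and an averaging step.

\emph{Initialisation.} Query every subfunction at some $\hat x\in X$. Let $x$ minimise $\max_i\ell_i(\cdot\,;\hat x)$ over $X$, and let $a$ be the minimum value. Set $b=a+\overline LD^2$ and $\underline\theta=\min_i\min_X\ell_i(\cdot\,;\hat x)$.

While $b-a>\eps$, set $\delta=b-a$ and perform the following \emph{round}.
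\begin{enumerate}[1.]
\item \emph{Descent.} Call $\Avg(x,\sigma/4,\{(b-\delta/2)e\})$. If it returns $x^+$, set $x\leftarrow x^+$ and $b\leftarrow b-\delta/8$. If it fails, set $a\leftarrow a+\delta/4$ and $b\leftarrow b+\delta/8$.
\item \emph{Correction.} Call $\Avg(x,\sigma/4,\Theta)$ with
\[
 \Theta=\bigl\{\theta\in[\underline\theta,b)^N\colon H(be-\theta)\leq H(\sigma)/4\bigr\}.
\]
If it returns $x^+$, set $x\leftarrow x^+$ and repeat this step. If it fails, end the round.
\end{enumerate}
Return $x$ and $a$.
\end{algorithm}

The set $\Theta$ in the correction step is compact and convex by Lemma~\ref{lem:H}(a). We number the rounds from $0$ and write $\delta_k:=(7/8)^k\,\overline LD^2$.

\begin{theorem}\label{thm:outer}
Suppose no failure in Algorithm~\ref{alg:outer} is erroneous. Then the algorithm performs exactly those rounds $k$ for which $\delta_k>\eps$, and its output satisfies $a\leq f^*\leq f(x)\leq a+\eps$. Moreover, the sum of $H(\tau)$ over the calls made in round $k$ is at most $110\,H^*(\delta_k)$.
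\end{theorem}
\begin{proof}
We show by induction that, after $k$ rounds,
\begin{equation}\label{eq:invariant}
 a\leq f^*\leq f(x)<b,\qquad b-a=\delta_k,\qquad H(\sigma)\leq11H^*(\delta_k).
\end{equation}
Initially, $a\leq f^*$ by convexity and $f(x)\leq a+\overline LD^2/2$ by the descent lemma. Hence $L_iD^2/\sigma_i\leq2$ for all $i$, and $H(\sigma)\leq4N\leq4H^*(\delta_0)$.

Assume \eqref{eq:invariant}, and consider the descent step. If the call returns $x^+$, then
\[
 \ff(x^+)\leq\tfrac12(be-\sigma)+\tfrac12(b-\delta_k/2)e+\sigma/4=(b-\delta_k/4)e-\sigma/4 .
\]
If it fails, then $f^*>b-\delta_k/2=a+\delta_k/2$, so the new value of $a$ is still a lower bound. In both cases the new interval has length $\delta_{k+1}$, and the new slack $\sigma'$ satisfies $\sigma'\geq\sigma/4+(\delta_k/8)e$. Consequently, with the new value of $b$,
\begin{equation}\label{eq:afterdescent}
 H(\sigma')\leq2H(\sigma)\leq22H^*(\delta_k),\qquad b-f^*\geq\delta_k/8=\delta_{k+1}/7 .
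\end{equation}

Next, consider a call in the correction step. If it returns $x^+$, then for some $\theta\in\Theta$ the new slack satisfies
\[
 \sigma^+\geq\sigma/4+\tfrac12(be-\theta)\geq\tfrac12(be-\theta)>0 .
\]
Thus $H(\sigma^+)\leq\sqrt2\,H(\sigma)/4\leq H(\sigma)/2$. Since $H\geq N$, some call must fail, and its set $\Theta$ is not attainable. Every $u\in X$ with $f(u)<b$ has $\ff(u)\in[\underline\theta,b)^N$, and therefore $H(be-\ff(u))>H(\sigma)/4$. By \eqref{eq:afterdescent} and Lemma~\ref{lem:H}(b), the round ends with
\[
 H(\sigma)\leq4H^*(b-f^*)\leq4H^*(\delta_{k+1}/7)\leq4\sqrt7\,H^*(\delta_{k+1})\leq11H^*(\delta_{k+1}).
\]
This proves \eqref{eq:invariant}, and hence the first assertion.

Finally, each call has $H(\tau)=H(\sigma/4)\leq2H(\sigma)$. The sum over round $k$ is therefore at most $2\bigl(11+22(1+\frac12+\frac14+\cdots)\bigr)H^*(\delta_k)=110H^*(\delta_k)$.
\end{proof}

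\begin{remark}
A subfunction which is active at $x^*$ may have a large slack at the current point. It is then queried rarely, but its error in \eqref{eq:avg} is only a fraction of that slack. As it approaches the level $b$, its slack shrinks and its query rate rises. This is why no analogue of a wrongly discarded subfunction arises.
\end{remark}

\section{Averaging Steps}\label{sec:avg}

We now construct a deterministic and a randomised averaging step. Both fail at once if $\Theta$ is empty. Otherwise, starting from the input point $x_0=x$, both generate pairs $(v_t,\theta_t)\in X\times\Theta$ for $t=0,\dots,T-1$. For $0\leq t\leq T$, define
\[
 A_t:=1+\frac tT,\qquad
 x_t:=\frac1{A_t}\Bigl(x_0+\frac1T\sum_{s<t}v_s\Bigr)\in X,\qquad
 q(t):=A_t\ff(x_t)-\ff(x_0)-\frac1T\sum_{s<t}\theta_s .
\]
Then $q(0)=0$. Since $A_T=2$ and $\Theta$ is convex, $x^+=x_T$ satisfies \eqref{eq:avg} whenever $q(T)\leq2\tau$.

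Each subfunction has its own clock. The index $i$ is assigned a divisor $n$ of $T$, and $\{0,\dots,T-1\}$ is split into $n$ consecutive \emph{windows} of equal length. For a window $\{t',\dots,t''-1\}$ and $v\in X$, put
\begin{gather*}
 z(v):=\frac{A_{t'}x_{t'}+v/n}{A_{t''}}\in X,\qquad G_i(v):=\nabla f_i(z(v)),\\
 h_i(v):=q_i(t')+A_{t''}f_i(z(v))-A_{t'}f_i(x_{t'}).
\end{gather*}
These symbols always refer to the current window of the index in question.

\begin{lemma}\label{lem:window}
Let $\overline v$ and $\overline\theta$ be the averages of $v_t$ and $\theta_t$ over the window.
\begin{enumerate}[(a)]
\item $q_i(t'')=h_i(\overline v)-\overline\theta_i/n$.
\item $h_i$ is convex, $\nabla h_i=G_i/n$, and $G_i$ is $(L_i/n)$-Lipschitz on $X$.
\item For all $v,w\in X$,
\[
 h_i(v)+\frac1n\langle G_i(v),w-v\rangle\leq q_i(t')+\frac1n\ell_i(w;z(v))-\frac1{2L_i}\|G_i(v)-\nabla f_i(x_{t'})\|^2 .
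\]
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) holds because $x_{t''}=z(\overline v)$. Part (b) follows from the chain rule and $A_{t''}\geq1$. For (c), write $\ell=\ell_i(\cdot\,;z(v))$. Since $\ell$ is affine and $A_{t''}=A_{t'}+1/n$, we have $A_{t''}f_i(z(v))=A_{t'}\ell(x_{t'})+\ell(v)/n$. The left-hand side of (c) therefore equals
\[
 q_i(t')+\ell(w)/n-A_{t'}\bigl(f_i(x_{t'})-\ell(x_{t'})\bigr).
\]
Now apply Lemma~\ref{lem:smooth} and $A_{t'}\geq1$.
\end{proof}

\subsection{Deterministic Averaging}

The first construction projects a fixed point onto a shrinking set of cuts, as in~\cite{lan}. The squared increments of such projections telescope along \emph{every} subsequence, so a single sequence $(v_t)$ serves all of the clocks at once.

\begin{theorem}\label{thm:det}
There is a deterministic averaging step which makes at most $2\Hd(\tau)$ queries and never fails erroneously.
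\end{theorem}
\begin{proof}
Give the index $i$ a total of $n_i$ windows, where $n_i\in\{1,2,4,\dots\}$ is least such that $n_i^2\geq L_iD^2/\tau_i$. Let $T=\max_in_i$, $v_{-1}=x_0$ and $C=X\times\Theta$. At each time $t$, and for each $i$ whose window starts at $t$, query $f_i$ at $z(v_{t-1})$ and intersect $C$ with
\[
 \bigl\{(v,\theta)\colon\ell_i(v;z(v_{t-1}))\leq\theta_i\bigr\}.
\]
If $C$ is now empty, then fail. Otherwise, let $(v_t,\theta_t)$ minimise $\|v-x_0\|$ over $C$. At the end, return $x_T$.

At most $\sum_in_i\leq2\Hd(\tau)$ queries are made. A pair $(u,\theta^*)\in X\times\Theta$ with $\ff(u)\leq\theta^*$ satisfies every cut, so no failure is erroneous.

Suppose there is no failure, and put $R_t=\|v_t-x_0\|^2$. The points $v_t$ are the projections of $x_0$ onto a decreasing sequence of compact convex subsets of $\Hilbert$. Hence
\[
 \|v_t-v_s\|^2\leq R_t-R_s\qquad(-1\leq s\leq t<T).
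\]
Fix $i$ and one of its windows. The averages $(\overline v,\overline\theta)$ satisfy the cut added for $i$ at time $t'$. Apply the descent lemma to $h_i$ at $v_{t'-1}$, followed by Lemma~\ref{lem:window}(c) with $v=v_{t'-1}$ and $w=\overline v$. Together with Lemma~\ref{lem:window}(a), this gives
\[
 q_i(t'')\leq q_i(t')+\frac{L_i}{2n_i^2}\|\overline v-v_{t'-1}\|^2\leq q_i(t')+\frac{L_i}{2n_i^2}\bigl(R_{t''-1}-R_{t'-1}\bigr).
\]
Summing over the windows yields $q_i(T)\leq L_iD^2/(2n_i^2)\leq2\tau_i$.
\end{proof}

\subsection{Randomised Averaging}

The second construction uses fewer windows, and corrects the resulting errors by sampling. Rescale $\Hilbert$ so that $D=1$, and divide $I$ into \emph{groups}
\[
 I_j:=\bigl\{i\in I\colon2^{j-1}<\max\{1,L_i/\tau_i\}\leq2^j\bigr\},\qquad j\geq0 .
\]
From now on, $j$ ranges over the $J$ nonempty groups, and in any expression involving $i$ it denotes the group of $i$. Let $m_j=|I_j|$. Every member of $I_j$ has $n_j$ windows, where $n_j\in\{1,2,4,\dots\}$ is least such that $n_j^3\geq2^j$ and $m_jn_j^2\geq2^j$. Set
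\begin{gather*}
 M:=\sum_jm_jn_j,\qquad\beta:=2J\bigl(2+\log(N+1)\bigr),\qquad\lambda:=\log_2(2\beta M^2),\\
 B:=128\beta\lambda M,\qquad\rho_j:=(256\beta n_j)^{-1/2}.
\end{gather*}
Since $L_i/\tau_i\leq\Hr(\tau)^2$, we have $J=O(\log(2\Hr(\tau)))$. Also $m_jn_j\leq2m_j2^{j/3}+2(m_j2^j)^{1/2}$, so the Cauchy--Schwarz inequality gives $M=O(\sqrt J\,\Hr(\tau))$. It follows that
\begin{equation}\label{eq:budget}
 \beta^2\lambda M=O\bigl(\Hr(\tau)\log^6(2\Hr(\tau))\bigr).
\end{equation}

Multiply $f_i$, and the $i$th coordinate of $\Theta$, by $\beta/\tau_i$. After this normalisation, the goal is $q(T)\leq2\beta e$, and we may use $K_j:=\beta2^j$ in place of $L_i$. Note that
\begin{equation}\label{eq:K}
 K_j\leq\beta n_j^3,\qquad K_j\leq\beta m_jn_j^2 .
\end{equation}
For $s\in\R^N$ and $v\in X$, define
\[
 S_j(s):=\log\Bigl(1+\sum_{i\in I_j}\exp(s_i)\Bigr),\qquad
 d_i(v):=\frac{\|G_i(v)-\nabla f_i(x_{t'})\|^2}{K_j}.
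\]
The function $S_j$ is convex, nondecreasing and nonnegative, and $S_j(s)\geq s_i$ for $i\in I_j$. Since $\nabla f_i(x_{t'})=G_i(x_{t'})$, Lemma~\ref{lem:window}(b) and \eqref{eq:K} give $d_i(v)\leq K_j/n_j^2\leq\beta n_j$. Finally, query all subfunctions at $x_0$, and let $T$ be a power of two with
\begin{equation}\label{eq:T}
 T\geq32\beta M+\beta BM^2,\qquad\sqrt T\geq J\max_i\bigl(\|\nabla f_i(x_0)\|+K_j\bigr).
\end{equation}

The algorithm stores a \emph{centre} $w_j$ for each group, and a \emph{reference point} $r_i$ for each subfunction at which $h_i$ and $G_i$ are known.

\begin{algorithm}[Randomised Averaging]\label{alg:rand}
Set $v=x_0$ and $w_j=x_0$ for all $j$. For $t=0,\dots,T-1$, do the following.
\begin{enumerate}[1.]
\item \emph{Moves.} While $\|v-w_j\|>\rho_j$ for some $j$, replace both $v$ and $w_j$ by $(v+w_j)/2$. We call this a \emph{move} of group $j$. When no such $j$ remains, set $v_t=v$.
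\item \emph{Resets.} If a window of group $j$ starts at $t$, query its members at $x_t$. If a window of group $j$ starts at $t$, or the group has just moved, set $r_i=v_t$ and query $f_i$ at $z(v_t)$ for all $i\in I_j$.
\item \emph{Multipliers.} Put $\hat h_i=h_i(r_i)+\langle G_i(r_i),v_t-r_i\rangle/n_j$, and compute
\[
 \theta_t\in\argmin_{\theta\in\Theta}\sum_jn_jS_j(\hat h-\theta/n_j),\qquad y_i=\partial_iS_j(\hat h-\theta_t/n_j).
\]
\item \emph{Gradient step.} Draw independent variables $\omega_i\in\{0,1\}$ with means
\[
 p_i=y_in_j\bigl(32\beta m_j+Bd_i(r_i)\bigr)/T,
\]
and query $f_i$ at $z(v_t)$ if $\omega_i=1$. Set
\[
 g_t=\sum_{i\in I}y_i\Bigl(G_i(r_i)+\frac{\omega_i}{p_i}\bigl(G_i(v_t)-G_i(r_i)\bigr)\Bigr),\qquad v=P_X(v_t-g_t/T).
\]
\item \emph{Exchanges.} For each $i$ with $\omega_i=1$ and $d_i(r_i)>\max\{2d_i(v_t),1/n_j\}$, set $r_i=v_t$.
\end{enumerate}
\end{algorithm}

Observe that $y_i>0$ and $\sum_{i\in I_j}y_i\leq1$. Hence $0<p_i\leq1$ by \eqref{eq:T}.

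\begin{theorem}\label{thm:rand}
There is a randomised averaging step which makes $O(\Hr(\tau)\log^6(2\Hr(\tau)))$ queries, and which fails with probability at most $1/2$ when $\Theta$ is attainable.
\end{theorem}
\begin{proof}
For any $u\in X$, the potential
\[
 \Phi:=\tfrac12\|v-u\|^2+\tfrac12\sum_j\|w_j-u\|^2
\]
stays in $[0,(J+1)/2]$. A move of group $j$ decreases it by $\frac14\|v-w_j\|^2>1/(1024\beta n_j)$. Thus Step~1 always terminates, and the total number $Z_j$ of moves of group $j$ is bounded.

Now suppose $\ff(u)\leq\theta^*$ with $(u,\theta^*)\in X\times\Theta$. Using the values of $y_i$ and $r_i$ in Steps~3 and~4 at time $t$, define
\[
 \overline g_t:=\sum_iy_iG_i(v_t),\qquad U_t:=\sum_iy_in_jd_i(v_t),\qquad V_t:=\sum_iy_in_jd_i(r_i).
\]
Also put $U:=\E\frac1T\sum_tU_t$, $V:=\E\frac1T\sum_tV_t$ and $Z:=\E\sum_jZ_j/n_j$, all of which are finite.

\emph{Error of the linear models.} The point $r_i$ equals $v_s$ for some time $s$ since which group $j$ has not moved. So $r_i$ and $v_t$ both lie within $\rho_j$ of $w_j$, and \eqref{eq:K} gives $K_j\|v_t-r_i\|^2/n_j^2\leq1/64$. Moreover,
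\begin{equation}\label{eq:Gdiff}
 \|G_i(v_t)-G_i(r_i)\|^2\leq2K_j\bigl(d_i(v_t)+d_i(r_i)\bigr).
\end{equation}
Let $\alpha_i:=h_i(v_t)-\hat h_i$. Convexity of $h_i$ gives $0\leq\alpha_i\leq\|G_i(v_t)-G_i(r_i)\|\|v_t-r_i\|/n_j$. By Lemma~\ref{lem:window}(b) and \eqref{eq:Gdiff}, respectively,
\begin{equation}\label{eq:alpha}
 \alpha_i\leq\frac1{64},\qquad\alpha_i^2\leq\frac{d_i(v_t)+d_i(r_i)}{32}.
\end{equation}

\emph{Change in $S_j$ over a window.} Fix a window of group $j$. For $t$ in this window and $i\in I_j$, put $a_{t,i}:=h_i(v_t)-\theta_{t,i}/n_j$, so that $y_i=\partial_iS_j(a_t-\alpha)$. Then
\begin{align*}
 S_j(a_t)-S_j(a_t-\alpha)&=\log\Bigl(1+\sum_{i\in I_j}y_i(\exp(\alpha_i)-1)\Bigr)\leq\sum_{i\in I_j}y_i(\alpha_i+\alpha_i^2),\\
 S_j(a_t-\alpha)-S_j(q(t'))&\leq\sum_{i\in I_j}y_i\bigl(a_{t,i}-\alpha_i-q_i(t')\bigr),
\end{align*}
where the second line is the gradient inequality. We add these, and apply Lemma~\ref{lem:window}(c) with $v=v_t$ and $w=u$. Since $\ell_i(u;z(v_t))\leq\theta^*_i$, the result is
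\begin{equation}\label{eq:onestep}
 n_j\bigl(S_j(a_t)-S_j(q(t'))\bigr)\leq\sum_{i\in I_j}y_i\Bigl(\theta_i^*-\theta_{t,i}+\langle G_i(v_t),v_t-u\rangle-\frac{n_j}2d_i(v_t)+n_j\alpha_i^2\Bigr).
\end{equation}
By Lemma~\ref{lem:window}(a) and convexity of $h_i$, the number $q_i(t'')$ is at most the average of $a_{t,i}$ over the window. As the window has length $T/n_j$, it follows that
\[
 S_j(q(t''))-S_j(q(t'))\leq\frac1T\sum_{t=t'}^{t''-1}n_j\bigl(S_j(a_t)-S_j(q(t'))\bigr).
\]
The objective in Step~3 has gradient $-y$ at $\theta_t$, so $\langle y,\theta^*-\theta_t\rangle\leq0$. Summing over all windows and groups, and using \eqref{eq:alpha}, \eqref{eq:onestep} and $q(0)=0$, we obtain
\begin{equation}\label{eq:softmax}
 \E\sum_jS_j(q(T))\leq J\log(N+1)+\E\frac1T\sum_t\langle\overline g_t,v_t-u\rangle-\frac U2+\frac{U+V}{32}.
\end{equation}

\emph{Gradient steps.} Let $\E_t$ denote expectation conditional on the history before the draw at time $t$. Then $\E_tg_t=\overline g_t$, and $\|\overline g_t\|^2\leq T$ by \eqref{eq:T}. Using independence, \eqref{eq:Gdiff}, the bound $p_i\geq32\beta m_jn_jy_i/T$ and \eqref{eq:K}, we find
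\[
 \E_t\|g_t\|^2\leq T+\sum_i\frac{y_i^2}{p_i}\|G_i(v_t)-G_i(r_i)\|^2\leq T+\frac T{16}(U_t+V_t).
\]
Since $P_X$ is nonexpansive, Step~4 increases $\Phi$ by at most $-\langle g_t,v_t-u\rangle/T+\|g_t\|^2/(2T^2)$. Adding all changes in $\Phi$, including those due to moves, gives
\begin{equation}\label{eq:regret}
 \E\frac1T\sum_t\langle\overline g_t,v_t-u\rangle\leq\frac{J+1}2+\frac12+\frac{U+V}{32}-\frac Z{1024\beta}.
\end{equation}

\emph{Exchanges.} It remains to control $V$. An exchange at least halves $d_i(r_i)$, and occurs only when $1/n_j<d_i(r_i)\leq\beta n_j$. So each reset of $r_i$ is followed by at most $\lambda$ exchanges of $r_i$ before the next reset. Group $j$ is reset at most $n_j+Z_j$ times, and $m_j\leq M/n_j$. The expected number of exchanges is therefore at most $\lambda M(1+Z)$.

Suppose $d_i(r_i)>\max\{2d_i(v_t),1/n_j\}$ at time $t$. Then $r_i$ is exchanged with conditional probability $p_i$, and $y_in_jd_i(r_i)\leq Tp_i/B$. For every other index, $y_in_jd_i(r_i)\leq2y_in_jd_i(v_t)+y_i$. Summing over $i$ and $t$ yields
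\begin{equation}\label{eq:V}
 V\leq2U+J+\frac{\lambda M(1+Z)}B=2U+J+\frac{1+Z}{128\beta}.
\end{equation}

\emph{Conclusion.} Combining \eqref{eq:softmax}, \eqref{eq:regret} and \eqref{eq:V}, we arrive at
\[
 \E\sum_jS_j(q(T))+\frac{5U}{16}+\frac Z{2048\beta}\leq J\log(N+1)+\frac{J+2}2+\frac J{16}+\frac1{2048\beta}\leq\frac\beta2 .
\]
All terms on the left are nonnegative. By Markov's inequality, $q(T)\leq2\beta e$ holds with probability at least $3/4$. Also $U\leq\frac85\beta$ and $Z\leq1024\beta^2$, so $V\leq12\beta$ by \eqref{eq:V}. In expectation, Step~2 makes at most $M(2+Z)$ queries in total, and Step~4 makes at most $32\beta M+BV$. Their sum is at most $C_0\beta^2\lambda M$ for an absolute constant $C_0$.

The averaging step runs Algorithm~\ref{alg:rand}, and fails if the run would exceed $4C_0\beta^2\lambda M$ queries. Otherwise it evaluates $\ff(x_T)$, returns $x_T$ if $q(T)\leq2\beta e$, and fails if not. A returned point always satisfies \eqref{eq:avg}. When $\Theta$ is attainable, the probability of failure is at most $\frac14+\frac14$. The query bound follows from \eqref{eq:budget}.
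\end{proof}

\section{Gap-Dependent Complexity}\label{sec:complexity}

\subsection{Upper Bounds}

Throughout this subsection, $0<\eps\leq\overline LD^2$. For larger $\eps$, Algorithm~\ref{alg:outer} stops after its $N$ initial queries. Put
\[
 \Wd(\eps):=\sum_{k\colon\delta_k\geq\eps}\Hd^*(\delta_k),\qquad\Wr(\eps):=\sum_{k\colon\delta_k\geq\eps}\Hr^*(\delta_k).
\]

\begin{theorem}\label{thm:upper}
Suppose Assumption~\ref{ass} holds, and let $\gamma$ be the gap vector of any minimiser of \eqref{eq:minmax}.
\begin{enumerate}[(a)]
\item With $H=\Hd$ and the averaging step of Theorem~\ref{thm:det}, Algorithm~\ref{alg:outer} returns $x$ and $a$ such that $a\leq f^*\leq f(x)\leq a+\eps$. The number of queries is
\[
 O(\Wd(\eps))=O\Bigl(\Hd(\eps e+\gamma)\log\frac{2\overline LD^2}\eps\Bigr).
\]
\item Let $\zeta\in(0,1)$ and $\chi:=\log\bigl(2N\overline LD^2/(\eps\zeta)\bigr)$. With $H=\Hr$, there is a randomised implementation of Algorithm~\ref{alg:outer} which, with probability at least $1-\zeta$, returns such a pair using
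\[
 O(\chi^7\,\Wr(\eps))=O\bigl(\chi^8\,\Hr(\eps e+\gamma)\bigr)
\]
queries.
\end{enumerate}
\end{theorem}
\begin{proof}
The sums defining $\Wd$ and $\Wr$ have $O(\log(2\overline LD^2/\eps))$ terms. By Lemma~\ref{lem:H}, each term lies between $N$ and $H(\eps e+\gamma)$. This gives the second form of each bound. Outside of the averaging steps, Algorithm~\ref{alg:outer} makes $N$ initial queries, and $N\leq H(\tau)$ queries to compute $\sigma$ before each call. Part (a) now follows from Theorems~\ref{thm:outer} and~\ref{thm:det}.

For (b), implement the $c$th call by running the step of Theorem~\ref{thm:rand} independently up to $\lceil\log_2(2c^2/\zeta)\rceil$ times, and fail only if every run fails. The probability of any erroneous failure is at most $\sum_c\zeta/(2c^2)\leq\zeta$. If there is none, Theorem~\ref{thm:outer} shows that the sum of $\Hr(\tau)$ over all calls is at most $110\Wr(\eps)$. This also bounds the number of calls. Since $\Hr(\eps e)\leq3N(\overline LD^2/\eps)^{1/2}$, we have $\log(2\Wr(\eps))=O(\chi)$. Hence each call consists of $O(\chi)$ runs, each with $O(\chi^6\Hr(\tau))$ queries.
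\end{proof}

We next compare Algorithm~\ref{alg:outer} with a solver that knows the active support.

\begin{corollary}\label{cor:perfect}
Suppose $L_i=L$ for all $i$, and let $x^*$ be any minimiser. Then the number of queries in Theorem~\ref{thm:upper}(a) is
\[
 O\Biggl(|I(x^*)|\sqrt{\frac{LD^2}\eps}+\log(2N)\sum_{i\notin I(x^*)}\biggl(1+\sqrt{\frac{LD^2}{\gamma_i}}\biggr)\Biggr).
\]
\end{corollary}
\begin{proof}
Since $\delta_k\leq LD^2$, we always have $\Hd^*(\delta_k)\leq2N\sqrt{LD^2/\delta_k}$. Summing a geometric series shows that the terms of $\Wd(\eps)$ with $\delta_k>N^2\eps$ contribute $O(\sqrt{LD^2/\eps})$. There are $O(\log(2N))$ other terms, and each satisfies
\[
 \Hd^*(\delta_k)\leq2|I(x^*)|\sqrt{LD^2/\delta_k}+\sum_{i\notin I(x^*)}\bigl(1+\sqrt{LD^2/\gamma_i}\bigr).
\]
The first summand again forms a geometric series.
\end{proof}

The second term in Corollary~\ref{cor:perfect} is independent of $\eps$. The first is unavoidable for deterministic methods even when $I(x^*)$ is known, by Proposition~\ref{prop:lower} below with $I'=I(x^*)$.

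\begin{example}
Let $L_i=L$, $\gamma_i=(i-1)LD^2/N$ and $\eps=LD^2/N^2$. Corollary~\ref{cor:perfect} gives $O(N\log(2N))$ queries, which is the cost of $O(\log(2N))$ evaluations of $f$. The guarantee of~\cite{nesterov} is $O(N^2)$. By~\cite{ball}, no dimension-free guarantee in terms of $N$ and $LD^2/\eps$ alone can be better than $N^{5/3}$ here, even with randomisation.
\end{example}

The quantity $H^*$ takes account of all near-minimisers, which allows a sharper conclusion for degenerate problems. Following~\cite{rtu}, let $\phi(x,y)=\sum_iy_if_i(x)$. The function $\underline\phi(y):=\min_{x\in X}\phi(x,y)$ is continuous, and its maximum over $\Delta^N$ is $f^*$ by the minimax theorem. Let $\Lambda$ be its set of maximisers, and define the \emph{strongly active support}
\[
 I^+:=\{i\in I\colon y_i>0\text{ for some }y\in\Lambda\}\subseteq I(x^*).
\]
For $p\in(0,1)$, put $\Gamma_p:=\max_{y\in\Lambda}\sum_i(L_iy_i)^p$.

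\begin{corollary}\label{cor:strong}
There is an absolute constant $C$ such that, for every instance of \eqref{eq:minmax},
\begin{align*}
 \limsup_{\eps\to0}\sqrt\eps\,\Wd(\eps)&\leq CD\,\Gamma_{1/3}^{3/2}\leq CD\sum_{i\in I^+}\sqrt{L_i},\\
 \limsup_{\eps\to0}\sqrt\eps\,\Wr(\eps)&\leq CD\,\Gamma_{1/2}\leq CD\Bigl(\sum_{i\in I^+}L_i\Bigr)^{1/2}.
\end{align*}
\end{corollary}
\begin{proof}
Take $p=1/3$ for $H=\Hd$ and $p=1/2$ for $H=\Hr$, and let $\overline y\in\Lambda$ attain $\Gamma_p$. Since $\Lambda$ is convex and $t\mapsto t^p$ has infinite slope at $0$, we have $\overline y_i>0$ for all $i\in I^+$. Fix $R>0$, and set
\[
 s_i=\frac{(L_i\overline y_i)^p}{2\Gamma_p\overline y_i}\quad(i\in I^+),\qquad s_i=R\quad(i\notin I^+).
\]
The first-order optimality condition for $\overline y$ states that $\langle y,s\rangle\leq1/2$ for all $y\in\Lambda$. Hence $\underline\phi$ is bounded away from $f^*$ on the compact set $\{y\in\Delta^N\colon\langle y,s\rangle\geq1\}$. For all sufficiently small $\delta>0$, the minimax theorem then gives
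\[
 \min_{u\in X}\max_{i\in I}\bigl(f_i(u)+\delta s_i\bigr)=\max_{y\in\Delta^N}\bigl(\underline\phi(y)+\delta\langle y,s\rangle\bigr)\leq f^*+\delta,
\]
and so $H^*(\delta)\leq H(\delta s)$. For $i\in I^+$, we have $L_i/s_i=2\Gamma_p(L_i\overline y_i)^{1-p}$. Letting $\delta\to0$ and then $R\to\infty$ yields
\[
 \limsup_{\delta\to0}\sqrt\delta\,\Hd^*(\delta)\leq\sqrt2D\,\Gamma_{1/3}^{3/2},\qquad
 \limsup_{\delta\to0}\sqrt\delta\,\Hr^*(\delta)\leq\sqrt2D\,\Gamma_{1/2}.
\]
Summing over the geometric sequence $(\delta_k)$ proves the first inequality in each line. The second is H\"older's inequality.
\end{proof}

\begin{remark}
If $\Lambda=\{y^*\}$, H\"older's inequality also gives $\Gamma_{1/3}^{3/2}\leq|I^+|(\sum_iy_i^*L_i)^{1/2}$. Asymptotically, we therefore retain the multiplier-weighted smoothness constant of~\cite{zhanglan,zoll}, with $|I^+|$ in place of the $N$ queries made in each of their iterations.
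\end{remark}

\subsection{Lower Bounds}

Fix positive numbers $L_1,\dots,L_N,D,\eps$ and any vector $\gamma\in\R^N_+$ with $\min_i\gamma_i=0$. Put $\kappa_i=L_iD^2/(\eps+\gamma_i)$. For a ball $X$ of diameter $D$, let $\mathcal P(X)$ be the class of instances which satisfy Assumption~\ref{ass}, have $f^*=0$, and have a minimiser with gap vector $\gamma$.

Let $Q_{\mathrm d}$ be the least $Q$ with the following property: for every such ball, in every finite dimension, some deterministic method finds an $\eps$-minimiser of each instance in $\mathcal P(X)$ within $Q$ queries. Define $Q_{\mathrm r}$ in the same way for randomised methods which succeed with probability at least $2/3$ on each instance. Note that these methods may depend on $\gamma$.

The proof of the next result hides the links of a chain among the subfunctions. As in~\cite{ws}, a deterministic adversary gives each link to subfunctions which were not recently queried. As in~\cite{ball}, a random assignment is used against randomised methods.

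\begin{proposition}\label{prop:lower}
Let $I'\subseteq I$ have $m\geq1$ elements, and let $\kappa=\min_{i\in I'}\kappa_i$. Then
\[
 Q_{\mathrm d}=\Omega\bigl(m+m\kappa^{1/2}\bigr),\qquad Q_{\mathrm r}=\Omega\bigl(m+m\kappa^{1/3}+(m\kappa)^{1/2}\bigr).
\]
\end{proposition}
\begin{proof}
By rescaling, we may assume that $D=2$ and that $X$ is the unit ball. We take
\[
 f_i=(\eps+\gamma_i)g_i-\gamma_i,
\]
where $g_i=0$ for $i\notin I'$. The other $g_i$ will be convex and nonnegative on $X$, have $(\kappa/4)$-Lipschitz gradients, and vanish at a common point $u\in X$. Since $\min_i\gamma_i=0$, such an instance has $f^*=0$, and $u$ is a minimiser with gap vector $\gamma$. It therefore lies in $\mathcal P(X)$. A point $x$ is an $\eps$-minimiser exactly when $\max_ig_i(x)\leq1$.

\emph{The chain.} Put $\nu=\kappa^{1/2}$ in the deterministic case, and $\nu=\max\{\kappa^{1/3},(\kappa/m)^{1/2}\}$ in the randomised case. Let $n=\max\{1,\lfloor\nu/33\rfloor\}$. Since $n\geq(1+\nu)/67$, it suffices to show that $\Omega(mn)$ queries are needed.

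Let $\Hilbert=(\R^d)^n$ with $d$ large, and let $\xi_k$ be a unit vector in the $k$th factor. Write $[x]_0=n^{-1/2}$ and $[x]_k=\langle\xi_k,x\rangle$ for $1\leq k\leq n$. Put $\eta=n^{-3/2}/4$ and $u=n^{-1/2}\sum_k\xi_k$. If $n\geq2$, define the \emph{links}
\[
 \psi_k(x):=\frac\kappa{32}\max\bigl\{0,[x]_{k-1}-[x]_k-2\eta\bigr\}^2,\qquad1\leq k\leq n.
\]
If $n=1$, use instead the single affine link $\psi_1(x):=2(1-[x]_1)$. Each $g_i$ will be a sum of distinct links. All links are convex on $\Hilbert$, nonnegative on $X$ and zero at $u$. The linear part of $x\mapsto([x]_{k-1}-[x]_k)_k$ has norm at most $2$, so any sum of distinct links has a $(\kappa/4)$-Lipschitz gradient.

We use two further properties. First, if $|[x]_l|\leq\eta$ for all $l\geq k$, where $k\geq1$, then $\psi_{k+1},\dots,\psi_n$ and their gradients vanish at $x$. Second, suppose $|[x]_n|\leq\eta$. If $n=1$, then $\psi_1(x)>1$. If $n\geq2$, the maxima in the definition of the links sum to at least $n^{-1/2}-\eta-2n\eta\geq n^{-1/2}/4$, and the Cauchy--Schwarz inequality gives
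\begin{equation}\label{eq:chain}
 \sum_k\psi_k(x)\geq\frac{\kappa}{512n^2}.
\end{equation}

\emph{Deterministic methods.} Suppose a method makes fewer than $n(\lfloor m/2\rfloor+1)$ queries. Treat its output as a further query, and add dummy queries to obtain $n$ blocks of $\lfloor m/2\rfloor+1$ queries each.

In block $k$, answer the first $\lfloor m/2\rfloor$ queries using only the links $\psi_1,\dots,\psi_{k-1}$, which have already been assigned. When the last query of the block arrives, choose $\xi_k$ orthogonal to all points queried so far, including this one. This is possible for large $d$. Assign $\psi_k$ to every $i\in I'$ which was not named in the first $\lfloor m/2\rfloor$ queries of the block. Then answer the last query using $\psi_1,\dots,\psi_k$.

By the first property, all answers are correct for the final instance. The output $x$ has $[x]_n=0$, and each link belongs to at least $m/2$ subfunctions. If $n=1$, this gives $\max_ig_i(x)>1$. If $n\geq2$, then \eqref{eq:chain} gives
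\[
 \max_ig_i(x)\geq\frac1m\sum_{i\in I'}g_i(x)\geq\frac\kappa{1024n^2}>1 .
\]
Hence $Q_{\mathrm d}\geq mn/2$.

\emph{Randomised methods.} Choose $\xi_k$ uniformly from $\{\pm d^{-1/2}\}^d$ in its factor, and $\pi_k$ uniformly from $I'$, all independently. Assign $\psi_k$ to $g_{\pi_k}$ only. Then no point with $|[x]_n|\leq\eta$ is an $\eps$-minimiser. This is clear for $n=1$. For $n\geq2$, at most $\min\{m,n\}$ of the $g_i$ are nonzero, so \eqref{eq:chain} and the choice of $n$ give
\[
 \max_ig_i(x)\geq\frac\kappa{512n^2\min\{m,n\}}>1 .
\]

Consider a method which makes at most $Q<mn/16$ queries, and condition on its internal randomness. Run it against a modified oracle with a counter $k$, initially $1$. A query $(i,x)$ is answered using only those links of $g_i$ whose index is at most $k$. If $k\leq n$ and $i=\pi_k$, we call the query the \emph{$k$th hit}, and the counter is then increased by one.

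The points queried up to and including the $k$th hit do not depend on $\xi_k$. If there is no $k$th hit, the same holds for all query points and for the output. By Hoeffding's inequality, with probability at least $1-2n(Q+1)\exp(-d\eta^2/2)$, all of these points satisfy $|[x]_k|\leq\eta$, simultaneously for every $k$. Choose $d$ so that this probability is at least $3/4$ for all $Q<mn/16$. On this event, the first property shows that the modified oracle agrees with the true one. Moreover, the method can then succeed only if all $n$ hits occur.

Condition on all of the $\xi_l$ and on $\pi_1,\dots,\pi_{k-1}$. Until the $k$th hit, the queries made with counter $k$ follow a fixed sequence. So the event $E_k$, that the $k$th hit occurs among the first $\lfloor m/8\rfloor$ of them, has probability at most $1/8$. If all $n$ hits occur within $Q<mn/16$ queries, then more than $n/2$ of the events $E_k$ occur. By Markov's inequality, this has probability at most $1/4$.

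The success probability on the random instance is therefore at most $\frac14+\frac14<\frac23$. The same bound holds on some fixed instance, and so $Q_{\mathrm r}\geq mn/16$.
\end{proof}

\begin{theorem}\label{thm:lower}
For all positive $L_1,\dots,L_N,D,\eps$ and every $\gamma\in\R^N_+$ with $\min_i\gamma_i=0$,
\[
 Q_{\mathrm d}=\Omega\biggl(\frac{\Hd(\eps e+\gamma)}{\log(2N)}\biggr),\qquad Q_{\mathrm r}=\Omega\biggl(\frac{\Hr(\eps e+\gamma)}{\log(2N)}\biggr).
\]
\end{theorem}
\begin{proof}
Relabel the indices so that $\kappa_1\geq\dots\geq\kappa_N$, and apply Proposition~\ref{prop:lower} with $I'=\{1,\dots,m\}$. For every $m$, this gives
\[
 1+\kappa_m^{1/2}=O(Q_{\mathrm d}/m),\qquad1+\kappa_m^{1/3}=O(Q_{\mathrm r}/m),\qquad\kappa_m=O(Q_{\mathrm r}^2/m).
\]
Sum over $m$, and use $\sum_{m\leq N}1/m=O(\log(2N))$.
\end{proof}

\section{Conclusion}

Theorems~\ref{thm:upper} and~\ref{thm:lower} show that \eqref{eq:main} is the dimension-free query complexity of smooth convex finite-max minimisation for every gap profile, up to logarithmic factors. In each of the deterministic and randomised models, a single method attains this complexity for all profiles simultaneously. The savings which motivate support correction in~\cite{rtu} are thus available without regularity assumptions, and without ever deciding which subfunctions are active.

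Several questions remain open.

\begin{itemize}
\item \textbf{Arithmetic Cost.} Our bounds count queries only. The deterministic step solves explicit convex programs, and the randomised step takes many query-free iterations. We have not tested either numerically. Versions with inexact subproblems and a bounded number of cuts would be needed in practice.
\item \textbf{Logarithmic Factors.} The deterministic bounds differ by a factor of order $\log(2N)\log(2\overline LD^2/\eps)$, and we have not optimised the exponent in the randomised bound. We do not know whether ignorance of the gaps must cost more than a constant factor.
\item \textbf{Unknown Smoothness.} Our methods are given the constants $L_i$. It would be useful to estimate them locally, one subfunction at a time, within the same budget.
\item \textbf{Other Function Classes.} Apart from its initialisation, Theorem~\ref{thm:outer} uses only convexity of the subfunctions and Lemma~\ref{lem:H}. This suggests similar gap-dependent bounds for nonsmooth subfunctions or higher-order oracles, once optimal averaging steps are found for them.
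\end{itemize}

\begin{thebibliography}{99}

\bibitem{katyusha}
Z.~Allen-Zhu.
\newblock Katyusha: The first direct acceleration of stochastic gradient methods.
\newblock {\em Journal of Machine Learning Research}, 18(221):1--51, 2018.

\bibitem{ball}
Y.~Carmon, A.~Jambulapati, Y.~Jin, and A.~Sidford.
\newblock Thinking inside the ball: Near-optimal minimization of the maximal loss.
\newblock In {\em Conference on Learning Theory}, PMLR 134, pages 866--882, 2021.

\bibitem{ballgame}
Y.~Carmon, A.~Jambulapati, Y.~Jin, and A.~Sidford.
\newblock A whole new ball game: A primal accelerated method for matrix games and minimizing the maximum of smooth functions.
\newblock arXiv:2311.10886, 2023.

\bibitem{diaz}
M.~D\'iaz, P.~Izquierdo Lehmann, H.~Lu, and J.~Yang.
\newblock Active set identification and rapid convergence for degenerate primal-dual problems.
\newblock arXiv:2602.10436, 2026.

\bibitem{evendar}
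E.~Even-Dar, S.~Mannor, and Y.~Mansour.
\newblock Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems.
\newblock {\em Journal of Machine Learning Research}, 7:1079--1105, 2006.

\bibitem{facchinei}
F.~Facchinei, A.~Fischer, and C.~Kanzow.
\newblock On the accurate identification of active constraints.
\newblock {\em SIAM Journal on Optimization}, 9(1):14--32, 1998.

\bibitem{gladin}
E.~Gladin, A.~Popova, and G.~Babinskii.
\newblock Sampled-max subgradient method for convex finite-max optimization.
\newblock arXiv:2609.32872, 2026.

\bibitem{ivanova}
A.~Ivanova, E.~Vorontsova, D.~Pasechnyuk, A.~Gasnikov, P.~Dvurechensky, D.~Dvinskikh, and A.~Tyurin.
\newblock Oracle complexity separation in convex optimization.
\newblock arXiv:2002.02706, 2020.

\bibitem{lan}
G.~Lan.
\newblock Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization.
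\newblock {\em Mathematical Programming}, 149:1--45, 2015.

\bibitem{sliding}
G.~Lan.
\newblock Gradient sliding for composite optimization.
\newblock {\em Mathematical Programming}, 159:201--235, 2016.

\bibitem{lnn}
C.~Lemar\'echal, A.~Nemirovskii, and Y.~Nesterov.
\newblock New variants of bundle methods.
\newblock {\em Mathematical Programming}, 69:111--147, 1995.

\bibitem{nesterov}
Y.~Nesterov.
\newblock {\em Lectures on Convex Optimization}.
\newblock Springer, second edition, 2018.

\bibitem{oberlin}
C.~Oberlin and S.~J. Wright.
\newblock Active set identification in nonlinear programming.
\newblock {\em SIAM Journal on Optimization}, 17(2):577--605, 2006.

\bibitem{pee}
E.~Y. Pee and J.~O. Royset.
\newblock On solving large-scale finite minimax problems using exponential smoothing.
\newblock {\em Journal of Optimization Theory and Applications}, 148(2):390--421, 2011.

\bibitem{rtu}
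C.~J. Ras, M.~K. Tam, and D.~J. Uteda.
\newblock Identification of active subfunctions in finite-max minimisation via a smooth reformulation.
\newblock arXiv:2404.10326, 2024.

\bibitem{ws}
B.~Woodworth and N.~Srebro.
\newblock Tight complexity bounds for optimizing composite objectives.
\newblock In {\em Advances in Neural Information Processing Systems}, volume~29, 2016.

\bibitem{jaillet}
J.~Zhang and P.~Jaillet.
\newblock Multi-timescale primal dual hybrid gradient with application to distributed optimization.
\newblock arXiv:2506.15387, 2025.

\bibitem{zhanglan}
Z.~Zhang and G.~Lan.
\newblock Solving convex smooth function constrained optimization is almost as easy as unconstrained optimization.
\newblock arXiv:2210.05807, 2022.

\bibitem{mig}
K.~Zhou, F.~Shang, and J.~Cheng.
\newblock A simple stochastic variance reduced algorithm with fast convergence rates.
\newblock In {\em International Conference on Machine Learning}, PMLR 80, 2018.

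\bibitem{zoll}
A.~Zoll and B.~Grimmer.
\newblock A universally optimal primal-dual method for minimizing heterogeneous compositions.
\newblock arXiv:2503.07566, 2025.

\end{thebibliography}
\end{document}
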